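# Multi-outcome Knockoff Filter: Controlled selection of variable–outcome pairs at multiple resolutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which of $N$ variables matter for which of $K$ outcomes. The distribution of the variables is known, and the noise is independent of them but may be dependent across outcomes. Merging $K$ knockoff analyses through equally weighted e-values requires $K/q$ discoveries at false discovery rate (FDR) $q$. We show that the number of signals per outcome can take the place of $K$.

Compute any knockoff statistics for each outcome and pool them at level $\alpha$. Keep at most $c$ outcomes per variable, and report the list if it has at least $r$ entries. If each outcome depends on at most $d$ unknown variables, then in finite samples
$$\sqrt{\mathrm{FDR}}\le\sqrt\alpha+\sqrt{2ec(d+1)/r}.$$
The corresponding bounds hold simultaneously for groups of variables and of outcomes. We then allow any number of additional small additive effects, provided each outcome has a Gaussian noise component of its own. Under a spectral condition, these cost only logarithmic factors in the required list length. Finally, we exhibit a model in which a list length of order $d/q$ is necessary for every valid procedure, whether or not it uses knockoffs.

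## 1. Introduction

### 1.1 A motivating example

In a study of gene regulation, $n$ subjects are genotyped at $N$ sites, and the expression of $K$ genes is measured in each. A first model for these data is
$$\mathbf Y=\mathbf X\boldsymbol\beta+\mathbf E,\qquad \boldsymbol\beta\in\mathbb R^{N\times K}.$$
Three features of this application shape our problem.

1. There are *many outcomes with few strong signals each*. A study of 20,000 genes may find thousands of associations, but only one or two for a typical gene.
2. The outcomes are *dependent in unknown ways*, through shared variants and shared noise.
3. Findings are read at *several resolutions*: as variant–gene pairs, as locus–gene pairs, and as variants that regulate some gene.

Perturbation screens and biobank studies of many traits have a similar structure. In each, we would like to fit a multiple regression for every outcome and control the FDR of all the resulting lists.

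### 1.2 Statistical challenges

**A charge for every outcome.** The knockoff+ filter (Barber and Candès, 2015; Candès et al., 2018) estimates the number of false discoveries by one plus the number of large negative statistics. It therefore returns either nothing or at least $1/q$ variables. Applied gene by gene, it will usually return nothing.

Merging the analyses through e-values (Ren and Barber, 2024) does not remove this charge. Each knockoff e-value is at most $N$. With equal weights, $R$ rejections among $NK$ hypotheses require e-values of at least $NK/(qR)$ (Wang and Ramdas, 2022), so $R\ge K/q$.

**Dependence between signs.** The obvious alternative is to put all $NK$ statistics through one filter. But null signs from different outcomes are dependent, and the knockoff threshold can fail badly under dependence (Zhang, 2026).

Dai and Barber (2016) select the variables that matter for at least one outcome, which avoids this difficulty. Katsevich and Sabatti (2019) observe that their multilayer knockoff filter also handles pairs in the linear model with $N\le n$ and independent errors. They leave the general multi-task problem open.

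### 1.3 Our contribution

We determine how long a pooled list must be for its knockoff estimate to be trusted.

- For sparse nonparametric models with arbitrary noise dependence, a length of order $c(d+1)/q$ suffices, whatever $n$, $N$ and $K$ are (Theorem 1).
- For models with a dense additive background and outcome-specific Gaussian noise, only the major effects need to be counted in $d$, up to logarithms and a spectral parameter (Theorem 2).
- No procedure can improve the order $d/q$ in general, even when the outcomes are conditionally independent (Theorem 3).

Section 2 sets up the problem. Section 3 gives the procedure and its guarantees, and Section 4 proves the lower bound. The appendices contain the remaining proofs.

## 2. Problem setup and background

### 2.1 Controlled selection with many outcomes

We observe $n$ independent copies of $(X,Y)$, where $X=(X_1,\dots,X_N)$ has a known distribution. We consider two models.

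- *General model.* For unknown sets $D_k\subset[N]$ and unknown functions $\varphi_k$,
$$Y_k=\varphi_k(X_{D_k},U),\qquad k\in[K].\tag{1}$$
Here $U$ is any random element independent of $X$. The pair $(j,k)$ is null if $j\notin D_k$.

- *Model with a polygenic background.* With $Z_1,\dots,Z_K$ independent standard normals, independent of $(X,U)$,
$$Y_k=\varphi_k\Big(X_{D_k},\ \sum_j f_{jk}(X_j)+Z_k,\ U\Big).\tag{2}$$
Now $D_k$ contains only the major effects. The pair $(j,k)$ is null if $j\notin D_k$ and $f_{jk}\equiv0$. Linear and liability-threshold models are examples.

Model (1) covers regression with additive errors of any joint law. It also covers every model in which the outcomes are conditionally independent given $X$. In both cases, under the positivity condition of Katsevich and Sabatti (2019, Proposition 2.1), $D_k$ can be chosen so that null means $Y_k\perp X_j\mid X_{-j}$. A variable that changes only the dependence between two outcomes must be counted as non-null for one of them.

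There are $M$ **layers**, fixed in advance. Layer $m$ partitions the variables into $G_m$ groups $\mathcal A^m_g$ and the outcomes into $K_m$ groups $\mathcal B^m_u$. The **cell** $(g,u)$ is $\mathcal A^m_g\times\mathcal B^m_u$, and it is null if all its pairs are. We call $g$ its row and $u$ its column.

A set $\mathcal S$ of pairs selects the set $\mathcal S_m$ of cells that it meets. Let $\mathrm{FDP}_m$ be the fraction of null cells in $\mathcal S_m$, with $0/0=0$, and let $\mathrm{FDR}_m=\mathbb E\,\mathrm{FDP}_m$. The goal is $\mathrm{FDR}_m\le q_m$ for every $m$.

### 2.2 Background

**Knockoff statistics.** Model-X group knockoffs $\widetilde{\mathbf X}^m$ are generated from $\mathbf X$ and independent randomness. Exchanging any collection of groups with their knockoffs preserves the law of $[\mathbf X\ \widetilde{\mathbf X}^m]$. For each column $u$ we compute
$$(W^m_{gu})_{g\in[G_m]}=w^m_u\big([\mathbf X\ \widetilde{\mathbf X}^m],\ \mathbf Y_{\mathcal B^m_u}\big).$$
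We require only that exchanging group $g$ negates $W^m_{gu}$ and leaves the other entries unchanged. The usual lasso statistics qualify. Both models then have the following property.

> **Swap property.** If every cell of $J\times R$ is null, the joint law of the columns in $R$ is unchanged when any set of rows in $J$ is negated.

Indeed, the outcomes in $R$ are functions of the noise and of variables outside $J$. A swap within $J$ leaves them unchanged, and it preserves the joint law of the design and the noise.

**Hat guessing.** Think of "which member of the $j$th knockoff pair is real" as the color of a hat. Outcome $k$ sees the hats in $D_k$. A null statistic is a guess about an unseen hat, and it is positive if the guess is right. Each guess is right half the time, but players who see one another's hats can coordinate their errors (Ebert, 1998; Lenstra and Seroussi, 2002).

For example, let $X$ be uniform on $\{\pm1\}^K$ with $K$ even, and take $\widetilde X=-X$ and $Y_k=\prod_{j\ne k}X_j$. The outcomes are mutually independent, and every pair $(k,k)$ is null. Use the statistics
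$$W_{kk}=\sum_{i=1}^nY_{ik}(X_{ik}-\widetilde X_{ik}),\qquad W_{jk}=0\quad(j\ne k).\tag{3}$$
All the $W_{kk}$ equal $2\sum_i\prod_jX_{ij}$. For odd $n$ and $K\ge1/q$, the pooled knockoff+ filter therefore has FDR $1/2$.

## 3. Multi-outcome knockoff filter

### 3.1 The procedure

The inputs for layer $m$ are a level $\alpha_m\in[0,1]$, a cap $c_m\in[K_m]$ and a minimum length $r_m>0$, all fixed in advance.

> **Procedure 1.**
> 1. Compute the statistics $W^m_{gu}$. Call a cell *eligible* if its statistic is among the $c_m$ largest in its row, with ties broken by index.
> 2. For $\mathbf t=(t_1,\dots,t_M)$, let $\mathcal S(\mathbf t)$ contain the pairs whose cell in every layer $m$ is eligible and has statistic at least $t_m$.
> 3. Find the smallest $\mathbf t^*$ such that, for all $m$,
> $$\#\{(g,u):W^m_{gu}\le-t_m^*\}\le\alpha_m|\mathcal S_m(\mathbf t^*)|.$$
> 4. Report $\mathcal S(\mathbf t^*)$ if $|\mathcal S_m(\mathbf t^*)|\ge r_m$ for all $m$. Otherwise report nothing.

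Each $t_m$ ranges over $\infty$ and the nonzero magnitudes in its layer. Lowering thresholds enlarges every $\mathcal S_m$, so the coordinatewise minimum of two feasible vectors is feasible. Hence $\mathbf t^*$ exists, as in Barber and Ramdas (2017).

Step 3 has no additive offset. When the cap does not bind and the lists are long enough, the output is exactly that of the uncorrected pooled filter at levels $\alpha_m$.

### 3.2 Theoretical guarantees

Let $h_m(d)$ be the number of columns in layer $m$ with more than $d$ non-null cells. Define
$$b_m=\min\Big\{K_m,\ \min_{d=0,1,2,\dots}\big[2ec_m(d+1)+h_m(d)\big]\Big\}.$$

**Theorem 1.** *Under model (1), for every sample size and any knockoff statistics as in Section 2.2, Procedure 1 satisfies*
$$\mathrm{FDR}_m\le\Big(\sqrt{\alpha_m}+\sqrt{b_m/r_m}\Big)^2\qquad\text{for all }m.$$
*In particular, if $b_m\le\bar b_m$ and $r_m\ge\bar b_m/q_m$, the choice $\alpha_m=\big(\sqrt{q_m}-\sqrt{\bar b_m/r_m}\big)^2$ gives $\mathrm{FDR}_m\le q_m$.*

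Take the pair layer with $K=20{,}000$, $q=0.1$, $c=2$ and at most five signals per outcome. Then $b<65.3$, so lists of 653 pairs can be certified. With $r=10{,}000$ one may use $\alpha=0.055$. Equally weighted knockoff e-values would need 200,000 discoveries.

The theorem also gives a bound in terms of the total number $s$ of non-null cells. Since $h_m(d)\le s/(d+1)$, optimizing over $d$ yields
$$b_m\le6c_m+5\sqrt{c_ms}.$$
With a bounded cap, pooling is thus asymptotically valid once $r_m\gg\sqrt{s+1}$, however the signals are arranged. The example in Section 2.2 has $s=K(K-1)$ and fails with a list of length $K$, so the square root cannot be improved.

*Proof.* Fix a layer and drop $m$, writing $K$ for its number of columns. For $t>0$ let
$$V_g^\pm(t)=\#\{u:(g,u)\text{ is null},\ \pm W_{gu}\ge t\}.$$
For $\lambda>1$ define
$$\Gamma(\lambda)=\sup_{t>0}\sum_g\big[\min(c,V_g^+(t))-\lambda V_g^-(t)\big]\ \ge0.$$
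A reported list has at most $\sum_g\min(c,V_g^+(t^*))$ null cells. Steps 3 and 4 therefore give
$$\mathrm{FDP}\le\lambda\alpha+\Gamma(\lambda)/r.\tag{4}$$
As in Katsevich and Sabatti (2019), the supremum removes the other layers from the problem. It suffices to show
$$\mathbb E\,\Gamma(\lambda)\le b\,\frac{\lambda}{\lambda-1},\tag{5}$$
because the infimum over $\lambda>1$ of $\lambda\alpha+(b/r)\lambda/(\lambda-1)$ is the stated bound.

We use Lemma 1 of Appendix A. It says that a walk with independent, equally likely steps $+1$ and $-\lambda$ has expected maximum at most $\lambda/(\lambda-1)$.

*Crowded columns.* Within one column, the signs of the nonzero null statistics are independent and fair given the magnitudes. As $t$ decreases, the column's positive count minus $\lambda$ times its negative count runs through partial sums of this walk.

Since $\min(c,x+y)\le\min(c,x)+y$, discarding a column costs at most $\lambda/(\lambda-1)$ in (5). Discarding all columns gives the bound with $K$ in place of $b$. For the other bound, fix $d$ and discard the $h(d)$ columns with more than $d$ non-null cells. From now on $V_g^\pm$ and $\Gamma$ refer to the remaining columns.

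*A random null rectangle.* Let $p=1/(d+1)$. Independently of the data, put each row into a set $J$ independently with probability $p$. Suppose column $u$ has $d_u\le d$ non-null cells. Put it into $R$ if none of their rows lies in $J$ and an independent coin with success probability $(1-p)^{d-d_u}$ succeeds.

Every cell of $J\times R$ is null. Each remaining null cell belongs to $J\times R$ with the same probability,
$$\rho=p(1-p)^d\ge\frac1{e(d+1)},$$
where $0^0=1$.

Let $\bar V_g^\pm$ count only the cells in $J\times R$, and let $\mathbb E'$ average over $(J,R)$. By following a fixed set of $\min(c,V_g^+)$ positive cells in row $g$, we get
$$\mathbb E'\min(c,\bar V_g^+)\ge\rho\min(c,V_g^+).$$
Also $\mathbb E'\min(c,\bar V_g^-)\le\rho V_g^-$. Consequently
$$\rho\,\Gamma(\lambda)\le\mathbb E'\sum_{l=1}^c\ \sup_{t>0}\sum_{g\in J}\big[\mathbf 1\{\bar V_g^+(t)\ge l\}-\lambda\mathbf 1\{\bar V_g^-(t)\ge l\}\big].\tag{6}$$

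*Two walks for each $l$.* Fix $J$, $R$ and $l$. In row $g$ of the rectangle, let $x_g$ be the $l$th largest positive entry and $y_g$ the $l$th largest magnitude of a negative entry. Set either to zero if it does not exist.

Negating the row exchanges $x_g$ and $y_g$. By the swap property, we may generate these pairs by drawing them unordered and then ordering each with an independent fair coin. The summand in (6) equals
$$\xi_g\mathbf 1\{x_g\vee y_g\ge t\}+\xi_g'\mathbf 1\{x_g\wedge y_g\ge t\},$$
where the coin makes $(\xi_g,\xi_g')$ equal to $(1,-\lambda)$ or $(-\lambda,1)$.

Given the unordered pairs, each of the two resulting sums runs through partial sums of the walk in Lemma 1. Thus $\rho\,\mathbb E\Gamma(\lambda)\le2c\lambda/(\lambda-1)$. Adding back the discarded columns proves (5). ∎

**Dense signals.** Theorem 1 charges for every nonzero effect, however small. But the coordination in Section 2.2 required outcomes to see the hats without error. Our next result shows that effects seen through noise cost much less.

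Fix a layer in model (2). Call a cell $(g,u)$ *major* if $\mathcal A_g$ meets $D_k$ for some $k\in\mathcal B_u$. For every other cell, let
$$\mathbf v_{gu}=\Big(\sum_{j\in\mathcal A_g}\big[f_{jk}(\widetilde X_{ij})-f_{jk}(X_{ij})\big]\Big)_{i\in[n],\,k\in\mathcal B_u}.$$
Let $\mathbf Q_u$ be the Gram matrix of these vectors in column $u$, and set
$$\kappa=\max_u\ \|\mathbf Q_u\|_{\rm op}\exp\big(\max_g\|\mathbf v_{gu}\|^2\big).$$
A column with only major cells contributes zero. Because $\kappa$ involves the operator norm of $\mathbf Q_u$, nearly orthogonal effects do not accumulate in it.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Under model (2), suppose each column of layer $m$ has at most $d$ major cells, and put $\Lambda=\log(3G_mK_m)$. For any knockoff statistics as in Section 2.2, any $\delta\in(0,1]$ and any $\kappa_0\ge0$, Procedure 1 satisfies*
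$$\mathrm{FDR}_m\le(1+\delta)\alpha_m+\frac{C\,c_m(d+1+\kappa_0\Lambda)\Lambda^4}{\delta^7\,r_m}+\mathbb P(\kappa>\kappa_0).$$

The rectangles used above become too rare in a dense model, so the proof in Appendix B takes a different route. Gaussian noise limits how many single swaps can substantially lower the probability of an event. A mass transport argument on the cube of swaps turns this into a comparison of positive and negative counts at all thresholds.

**Corollary.** *Let $Y=\boldsymbol\beta^\top X+E$, where $E\sim N(0,\boldsymbol\Omega)$ is independent of $X$ and $\boldsymbol\Omega\succeq\mathbf I$. Let $X$ be Gaussian with unit variances and any correlations, and use Gaussian knockoffs in the pair layer. Fix $\zeta,\tau>0$. Suppose that, after removing at most $d$ entries from each column of $\boldsymbol\beta$, the remaining entries satisfy*
$$n\beta_{jk}^2\le\zeta,\qquad\sum_j\beta_{jk}^2\le\tau.$$
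*Put $\Lambda=\log(3NK)$. If $n\to\infty$, $\log K=o(n)$ and $r\gg c(d+\Lambda)\Lambda^4$, then the FDR for pairs is at most $\alpha+o(1)$.*

The number of nonzero coefficients is unrestricted here.

*Proof.* Write $E=U+Z$ and let $D_k$ index the removed entries. The coordinates of $X-\widetilde X$ are independent centered normals with variance at most 4. The matrix with columns $\mathbf v_{jk}$ thus has the law of $\mathbf G\mathbf T$, where $\mathbf G$ has $n$ rows of independent standard normals and $\mathbf T$ is diagonal, with
$$\|\mathbf T\|_{\rm op}\le2\sqrt{\zeta/n},\qquad\|\mathbf T\|_F\le2\sqrt\tau.$$
Gordon's inequality states that $\mathbb E\|\mathbf G\mathbf T\|_{\rm op}\le\sqrt n\|\mathbf T\|_{\rm op}+\|\mathbf T\|_F$ (Halko et al., 2011, Proposition 10.1). Gaussian concentration then gives $\|\mathbf Q_k\|_{\rm op}\le a:=(4\sqrt\zeta+2\sqrt\tau)^2$, except with probability $e^{-n/2}$.

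Diagonal entries are bounded by the operator norm, so $\mathbb P(\kappa>ae^a)\le Ke^{-n/2}$. Apply Theorem 2 with $\kappa_0=ae^a$ and let $\delta\to0$ slowly. ∎

### 3.3 Relations with other methods

**Worst-case thresholds.** Bounding a knockoff process by a random walk over all thresholds comes from Katsevich and Sabatti (2019) and Katsevich and Ramdas (2020). Li and Maathuis (2021) apply this idea to each node of a graphical model. Gablenz and Sabatti (2023) use e-values to combine resolutions and outcomes. These arguments treat dependence between analyses as arbitrary. Ours uses the fact that all the analyses concern the same knockoff pairs.

**Classes of independent signs.** Chen et al. (2019) and Gu and He (2024) split knockoff-type statistics into classes with independent signs. Averaging over such classes is the fractional covering idea of Janson (2004). Nguyen and Fithian (2025) control the FDR for p-values with a known dependency graph. Our classes depend on the unknown signals and appear only in the proof of Theorem 1.

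**P-values.** Conditional randomization p-values with the correction of Benjamini and Yekutieli (2001) need no sparsity and no minimum list length. They require resampling for each pair, and they lower the level by a logarithmic factor. In the next section's example, Procedure 1 succeeds while every method valid without a sparsity restriction fails.

## 4. Case study: rare effects and the shortest possible list

Let $X_0$ be uniform on $[0,1]$ and let $X_1,\dots,X_K$ be uniform signs, all independent. Under $P^*$, set
$$Y_k=X_k\,\chi_k,\qquad \chi_k\sim\mathrm{Bernoulli}(\pi)\text{ independently}.$$
Choose $\pi$ so that $\theta=1-(1-\pi)^n$ lies in $(0,1/2]$. The expected number of outcomes that are nonzero in some subject is $\mu=K\theta$.

Let $\mathcal P_d$ consist of the models (1) with this covariate law, with $|D_k|\le d$ for all $k$, and with outcomes conditionally independent given $X$.

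**Theorem 3.** *Let $n,d\ge1$, let $K$ be a multiple of $d$, and let $q\in(0,1)$.*

*(a) Every procedure whose FDR for pairs is at most $q$ throughout $\mathcal P_d$ satisfies*
$$P^*(\mathcal S\ne\varnothing)\le q+4q\max(1,2\mu/d).$$

*(b) If $\mu\ge4e(d+1)/q$, an instance of Procedure 1 has FDR at most $q$ throughout $\mathcal P_d$ and, under $P^*$, reports at least $\mu/2$ pairs, all true, with probability at least $1-e^{-\mu/8}$.*

For small $q$, discovery therefore becomes possible when $\mu$ is of order $d/q$. Taking $d=K$ shows that a procedure valid without any sparsity restriction makes a discovery with probability at most $5q$, however large $\mu$ is.

*Proof.* (a) We hide a hat-guessing strategy in fine bins of $X_0$, in the spirit of Shah and Peters (2020). Divide $[K]$ into blocks of size $d$, and choose $s=\min(\lfloor1/\theta\rfloor,K/d)$ of them. Divide $[0,1]$ into $B$ equal bins.

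For each chosen block $I$ and each bin, draw a set $\mathcal C\subset\{\pm1\}^I$ that contains each point independently with probability $\pi$. These sets are drawn once and define a model. For $k\in I$, let $X_I^k$ be $X_I$ with coordinate $k$ negated, and put
$$Y_k=X_k\big(\mathbf 1\{X_I^k\in\mathcal C\}-\mathbf 1\{X_I\in\mathcal C\}\big),$$
using the set that belongs to the bin of $X_0$. Generate the other outcomes as under $P^*$.

Negating $X_k$ negates both factors. Thus $(k,k)$ is null, and $Y_k$ is a function of $X_0$ and $d-1$ signs. Every realization of the sets gives a model in $\mathcal P_d$.

Now average over the sets. Condition on a design whose $n$ values of $X_0$ fall in different bins. For each subject and chosen block, the outcomes involve $d+1$ membership indicators. All these indicators are independent Bernoulli($\pi$) variables.

The event that $X_I\notin\mathcal C$ for every subject and chosen block has probability
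$$(1-\pi)^{ns}=(1-\theta)^s\ge1/4.$$
Given this event, the outcomes have exactly their conditional law under $P^*$. Letting $B\to\infty$, we obtain
$$q\ge\frac14\,\mathbb E^*\left[\frac{\#\{k\text{ in a chosen block}:(k,k)\in\mathcal S\}}{|\mathcal S|\vee1}\right].$$
Average this over the choice of blocks. Under $P^*$, the expected fraction of diagonal pairs in $\mathcal S$ is then at most
$$\frac{4qK}{sd}\le4q\max(1,2\mu/d).$$
The other pairs are null under $P^*\in\mathcal P_d$, so their expected fraction is at most $q$. The two fractions sum to $\mathbf 1\{\mathcal S\ne\varnothing\}$.

(b) Take $\widetilde X_k=-X_k$ for $k\ge1$, an independent copy for $\widetilde X_0$, and the statistics (3). Use one layer, with $c=1$, $\alpha=0$ and $r=2e(d+1)/q$. Theorem 1 gives FDR at most $q$.

Under $P^*$ no statistic is negative, and the number of positive ones is Binomial$(K,\theta)$. By Chernoff's bound, it is at least $\mu/2\ge r$ except with probability $e^{-\mu/8}$. ∎

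If dependent noise is allowed, we may repeat every outcome $c$ times. The proof of (a) is unchanged and the list is $c$ times longer. So the product $cd$ in Theorem 1 is also necessary in order.

## 5. Conclusions

In model (1), knockoff statistics can be pooled over any number of outcomes once the list is long compared with the cap times the number of signals per outcome. In model (2) with bounded $\kappa$, only the major signals count, up to logarithms. Theorem 3 shows that some restriction of this kind is unavoidable.

### Extensions

Exact calibration through Theorem 1 requires an upper bound on $b_m$. The constant and the powers in Theorem 2 are large, so at present it is mainly an asymptotic justification of pooling. We have not evaluated the procedure on real data.

Within a layer, our statistics cannot borrow strength across columns. An outcome that depends on a variable reveals which member of that knockoff pair is real, and using it can destroy the symmetry in the other columns. Allowing such borrowing remains open.

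## Appendix A. The random walk

**Lemma 1.** *Let $\xi_i$ be independent and uniform on $\{1,-\lambda\}$, with $\lambda>1$, and let $\Xi=\sup_{k\ge0}\sum_{i\le k}\xi_i$. Then*
$$\mathbb E\,\Xi\le\frac\lambda{\lambda-1},\qquad\mathbb P(\Xi\ge x)\le e^{-\vartheta x},\quad\text{where }\vartheta=\frac{4(\lambda-1)}{(\lambda+1)^2}.$$

*Proof.* Hoeffding's lemma gives $\mathbb Ee^{\vartheta\xi_1}\le1$. The tail bound follows from the maximal inequality for nonnegative supermartingales.

For the mean we refine the argument of Kingman (1962). With $\xi$ an independent step, $(\Xi+\xi)_+$ has the law of $\Xi$. Put $I=(\Xi+\xi)_-$. Comparing first and second moments gives
$$\mathbb EI=\frac{\lambda-1}2,\qquad(\lambda-1)\,\mathbb E\Xi=\frac{1+\lambda^2}2-\mathbb EI^2.$$
Since $I=0$ when $\xi=1$, Cauchy–Schwarz gives $\mathbb EI^2\ge2(\mathbb EI)^2$. Hence $(\lambda-1)\mathbb E\Xi\le\lambda$. ∎

## Appendix B. FDR control with dense signals

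For $\sigma\in\{\pm1\}^G$, let $\sigma^g$ be $\sigma$ with coordinate $g$ negated. Call a positive function $f$ on the cube **$L$-steady** if
$$\sum_g\Big(1-\frac{f(\sigma^g)}{f(\sigma)}\Big)_+^2\le L\qquad\text{for all }\sigma.$$
Sums of $L$-steady functions are $L$-steady, by convexity of $x\mapsto(1-x)_+^2$. The functions $\min(c,f)$ and $\sigma\mapsto f(\sigma^g)$ are also $L$-steady when $f$ is. For $0<\eta\le1$, steadiness implies
$$\#\{g:f(\sigma^g)<e^{-\eta}f(\sigma)\}\le4L/\eta^2.\tag{7}$$

We first state two lemmas and deduce the theorem.

**Lemma 2.** *Let $Z$ be a standard Gaussian vector, and let $E$ be a Borel set with $\pi=\mathbb P(Z\in E)>0$. If the vectors $v_l$ have Gram matrix $\mathbf Q$, then*
$$\sum_l\Big(1-\frac{\mathbb P(Z+v_l\in E)}\pi\Big)_+^2\le2\|\mathbf Q\|_{\rm op}\,e^{\max_l\|v_l\|^2}\log(1/\pi).$$

**Lemma 3.** *Let $t$ range over a finite set of reals. Suppose each $a_g(\sigma,t)\in[1/G,c]$ is $L$-steady in $\sigma$ and nonincreasing in $t$. Put*
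$$F^+(\sigma,t)=\sum_ga_g(\sigma,t),\qquad F^-(\sigma,t)=\sum_ga_g(\sigma^g,t).$$
*If $\sigma$ is uniform, $0<\varepsilon\le1$ and $\Lambda\ge\max(1,\log(cG))$, then*
$$\mathbb E\max_t\big(F^+-e^{2\varepsilon}F^-\big)_+\le1+5184\,cL\Lambda^4/\varepsilon^7.$$

*Proof of Theorem 2.* Drop $m$, and put $\varepsilon=\delta/14$ and $L=d+1+2\kappa_0\Lambda$. Inequality (4) is deterministic, and $e^{7\varepsilon}\le1+\delta$. It therefore suffices to prove
$$\mathbb E\big[\Gamma(e^{7\varepsilon})\mathbf 1\{\kappa\le\kappa_0\}\big]\le C'cL\Lambda^4/\varepsilon^7.\tag{8}$$
We bound the positive part of the maximum over a finite set of thresholds. The bound will not depend on that set. The counts are left-continuous step functions, so monotone convergence along the positive rationals gives (8).

*Step 1: shorten the columns.* Let $\ell=\lceil12\Lambda/\varepsilon^2\rceil$. In each column, call the $\ell$ null cells of largest magnitude the head, breaking ties by index. If there are fewer, take them all. The remaining null cells form the tail.

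Consider the column's positive tail count, minus $1+\varepsilon$ times its negative tail count, minus $\varepsilon$ times its negative head count. If a tail cell has magnitude at least $t$, so do all $\ell$ head cells. By the swap property, the maximum over $t$ is therefore stochastically bounded by $(\Xi-\varepsilon H)_+$. Here $\Xi$ is as in Lemma 1 with $\lambda=1+\varepsilon$, and $H$ is an independent Binomial$(\ell,1/2)$ variable.

Since $\vartheta\ge\varepsilon/3$,
$$\mathbb E(\Xi-\varepsilon H)_+\le\frac3\varepsilon\,\mathbb Ee^{-\varepsilon^2H/3}\le\frac3\varepsilon\,e^{-\ell\varepsilon^2/12}\le\frac3{\varepsilon K}.$$
Summed over columns, these errors have expectation at most $3/\varepsilon$.

*Step 2: pass to the cube.* Generate the augmented design by drawing a copy $\mathbf D^\circ$ of it and swapping the groups with $\sigma_g=-1$, where $\sigma$ is independent and uniform. This gives the correct law. Swaps only negate the vectors $\mathbf v_{gu}$, so $\kappa$ is a function of $\mathbf D^\circ$.

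Condition on $\mathbf D^\circ$, with $\kappa\le\kappa_0$, and on all values of $U$. Given $\sigma$, the columns are independent, and
$$W_{gu}=\sigma_g\,\big[w_u(\mathbf D^\circ,\mathbf Y_{\mathcal B_u})\big]_g.$$
Let $\pi_{gu}(\sigma,t)$ be the conditional probability that $(g,u)$ is a head cell with $W_{gu}\ge t$. This is zero for non-null cells. For a null cell, $\mathbf Y_{\mathcal B_u}$ does not depend on $\sigma_g$. Hence the probability of being a head cell with $W_{gu}\le-t$ is $\pi_{gu}(\sigma^g,t)$.

The event defining $\pi_{gu}$ says that the column's Gaussian noise lies in a certain set. Flipping a coordinate $l\ne g$ whose cell is not major only translates this noise by $\mathbf v_{lu}$. Apply Lemma 2 to these coordinates, and bound each of the at most $d+1$ other terms by one. This gives the steadiness inequality with constant $L$ wherever $\pi_{gu}>1/(GK)$.

It follows that $\max\{\pi_{gu},1/(GK)\}$ is $L$-steady, and so is
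$$a_g(\sigma,t)=\min\Big(c,\ \sum_{u=1}^K\max\{\pi_{gu}(\sigma,t),1/(GK)\}\Big).$$
Lemma 3 applies to these functions.

*Step 3: compare counts with their means.* Let $H^+(t)$ be the number of head cells with $W\ge t$, counting at most $c$ per row. Let $H^-(t)$ be the number of head cells with $W\le-t$.

Condition also on $\sigma$. If $T$ is a sum of independent variables in $[0,\ell]$, convexity gives
$$\mathbb Ee^{\pm\varepsilon T/\ell}\le\exp\{(e^{\pm\varepsilon}-1)\mathbb ET/\ell\}.$$
Consequently
$$\mathbb E(T-e^\varepsilon\mathbb ET)_+\le\ell/\varepsilon,\qquad\mathbb E(e^{-\varepsilon}\mathbb ET-T)_+\le\ell/\varepsilon.\tag{9}$$

Bound $H^+(t)$ by using $c$ in the rows where $a_g=c$ and the uncapped count in the others. The result is a nonnegative constant plus such a sum over columns, with total mean at most $F^+(\sigma,t)$. The count $H^-(t)$ is itself such a sum, with mean at least $F^-(\sigma,t)-1$.

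Sort the thresholds into at most $2\Lambda/\varepsilon$ classes according to $\lfloor\varepsilon^{-1}\log F^+\rfloor$. Apply (9) at the smallest threshold of each class. Do the same for $F^-$, using the largest threshold of each class. Monotonicity gives
$$\mathbb E\max_t(H^+-e^{2\varepsilon}F^+)_+\le\frac{2\Lambda\ell}{\varepsilon^2},\qquad\mathbb E\max_t(F^--e^{2\varepsilon}H^-)_+\le e+\frac{2e^2\Lambda\ell}{\varepsilon^2}.$$

Together with Lemma 3, these show that $H^+\le e^{6\varepsilon}H^-+\Delta$ at all thresholds, where $\Delta\ge0$ and $\mathbb E\Delta\le C''cL\Lambda^4/\varepsilon^7$. Adding Step 1 and using $e^{6\varepsilon}+\varepsilon\le e^{7\varepsilon}$ proves (8). ∎

*Proof of Lemma 2.* We use transportation to bound the lower deviation of a convex function, as in Bobkov and Götze (1999). Talagrand (1996) proved that any law $\nu$ can be coupled with the standard Gaussian law $\gamma$ at mean squared distance at most $2\,\mathrm{KL}(\nu\|\gamma)$. Hence there is a $Z'$, distributed as $Z$ given $Z\in E$, with $\mathbb E\|Z-Z'\|^2\le2\log(1/\pi)$.

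Put $x_l=(1-\mathbb P(Z+v_l\in E)/\pi)_+$, and define the convex function
$$f(z)=\sum_lx_l\exp\big(\langle v_l,z\rangle-\|v_l\|^2/2\big).$$
By the Gaussian change of measure, convexity and Cauchy–Schwarz,
$$\|x\|^2=\mathbb Ef(Z)-\mathbb Ef(Z')\le\mathbb E\langle\nabla f(Z),Z-Z'\rangle\le\big(2\log(1/\pi)\,\mathbb E\|\nabla f(Z)\|^2\big)^{1/2}.$$
The matrices $(e^{Q_{ll'}})$ and $\|\mathbf Q\|_{\rm op}\mathbf I-\mathbf Q$ are positive semidefinite, and so is their entrywise product. Therefore
$$\mathbb E\|\nabla f(Z)\|^2=\sum_{l,l'}x_lx_{l'}Q_{ll'}e^{Q_{ll'}}\le\|\mathbf Q\|_{\rm op}\,e^{\max_lQ_{ll}}\|x\|^2.$$
Combining the two displays proves the lemma. ∎

*Proof of Lemma 3.* We trade positive mass for negative mass one coordinate at a time, an idea from the leave-one-out proof of Barber et al. (2020). Here one flip can change every summand, so the trade has to be iterated.

Define
$$R_x(\sigma)=\max\{F^+(\sigma,t):F^+(\sigma,t)\ge e^xF^-(\sigma,t)\},$$
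with $\max\varnothing=0$. The quantity to be bounded is at most $\mathbb ER_{2\varepsilon}$. We claim that, for $0<\eta\le1$,
$$\mathbb ER_x\le e^{-(x-3\eta)}\,\mathbb ER_{x-3\eta}+12cL\Lambda/\eta^3.\tag{10}$$

Each $\sigma$ with $R_x(\sigma)>0$ picks a maximizing threshold $t$ and sends mass $a_g(\sigma,t)$ to each neighbor $\sigma^g$. It sends $R_x(\sigma)$ in total, and at most $c$ along any edge. We divide these transfers into three types.

*Type 1: $F^+(\sigma^g,t)<e^{-\eta}F^+(\sigma,t)$.* By (7), each sender makes at most $4L/\eta^2$ such transfers.

*Type 2: $F^-(\sigma,t)<e^{-2\eta}F^-(\sigma^g,t)$.* Count these at the receiver $\omega$, writing $t_g$ for the threshold picked by $\omega^g$. Sort them into at most $2\Lambda/\eta$ classes according to $\lfloor\eta^{-1}\log F^-(\omega,t_g)\rfloor$. If $t'$ is the largest threshold in a class, every $g$ in that class satisfies
$$F^-(\omega^g,t')\le F^-(\omega^g,t_g)<e^{-2\eta}F^-(\omega,t_g)\le e^{-\eta}F^-(\omega,t').$$
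By (7), each receiver gets at most $8L\Lambda/\eta^3$ such transfers.

*Type 3: all others.* At the receiver, these satisfy
$$F^+(\omega,t_g)\ge e^{-\eta}F^+(\omega^g,t_g)\ge e^{x-\eta}F^-(\omega^g,t_g)\ge e^{x-3\eta}F^-(\omega,t_g).$$
Let $t''$ be the smallest of their thresholds. Their total mass is at most
$$\sum_ga_g(\omega^g,t'')=F^-(\omega,t'')\le e^{-(x-3\eta)}R_{x-3\eta}(\omega).$$

Averaging the three bounds over the cube proves (10).

Now take $k=\lceil\Lambda/\varepsilon\rceil$ and $\eta=\varepsilon/(3k)\ge\varepsilon^2/(6\Lambda)$. Apply (10) $k$ times, moving from $x=2\varepsilon$ to $x=\varepsilon$. Each multiplier is at most $e^{-\varepsilon}$, and $R_\varepsilon\le cG\le e^\Lambda$. Hence
$$\mathbb ER_{2\varepsilon}\le e^{\Lambda-k\varepsilon}+\frac{12cL\Lambda}{\eta^3(1-e^{-\varepsilon})}\le1+\frac{5184\,cL\Lambda^4}{\varepsilon^7}.\qquad∎$$
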